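# Robust and Efficient Inference for the Stepped Wedge Design under Non-Collapsible Links, with a Sharp Cluster-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepped wedge designs (SWDs) often have binary outcomes, with effects reported as odds ratios. For additive effects, Xia et al. (2025) constructed an estimator that is asymptotically normal under misspecified cluster-specific time trends and covariances, and efficient when both are correct. They left non-collapsible links open. We show that the direct logistic analogue of their theorem is false. We then restore all of its conclusions, for the logit, probit and complementary log-log links, when outcomes within a cluster-period are conditionally independent and the cluster-period size $n$ is logarithmic in the number of clusters $N$. For the logit link we determine exactly how large $n$ must be. With unrestricted cluster-period effects and a constant log odds ratio bounded by $D<\log 9$, the minimax error has order
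$$N^{-1/2}+\sqrt n\,\tanh^{2n}(D/8).$$
Above the threshold $n\sim\log N/\{4\log\coth(D/8)\}$, an explicit estimator is asymptotically as precise as if every cluster-period log odds were observed. Below it, no estimator is uniformly root-$N$ consistent. The construction uses randomization to make approximation errors cancel between treatment conditions. We also give a consistent variance estimator.

## 1 Introduction

In a stepped wedge design, clusters begin under control and adopt an intervention at randomly assigned times (Hussey and Hughes, 2007). Because exposure increases with calendar time, an analysis must separate the treatment effect from background trends, which may differ between clusters.

Binary outcomes make this harder in three ways. First, the odds ratio is non-collapsible, so omitted heterogeneity biases it even under randomization (Gail et al., 1984). Second, everyone in a cluster-period receives the same treatment, so conditioning away a cluster-period effect also removes the treatment effect. Third, the log odds of a cluster-period has no unbiased estimator, and averaging over clusters does not remove the bias.

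Logistic mixed models address these problems through assumptions on the trend and the random effects, and can be biased when those assumptions fail (Heagerty and Kurland, 2001). Within-period comparisons avoid modeling the trend (Thompson et al., 2018; Hughes et al., 2020). The closest work is Xia et al. (2025), whose Theorem 2 combines robustness with local efficiency for non-identically distributed clusters under permutation randomization. It concerns the identity link; the authors note an extension to the log link and leave the logit link for future work. Wang et al. (2024) and Lyu and Wang (2026) give robust inference for marginal effects with identically distributed clusters, and Lee and Li (2026) do so with linear and log-link fixed-effects models. These results do not cover a cluster-specific odds ratio under cluster-specific trends.

Related problems arise in panel data. Identified sets for average effects can shrink exponentially in the panel length (Chernozhukov et al., 2013), and polynomial approximation gives estimators of such effects with very small bias (Davezies et al., 2021; Beyhum et al., 2026). Dhaene and Weidner (2023) construct approximate moment conditions for common parameters. Pairing polynomial estimators with moment-matching lower bounds is standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011). We use these ideas, together with classical Chebyshev rational functions (Borwein and Erdélyi, 1995).

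In this paper, we extend the robustness and efficiency theorem of Xia et al. to non-collapsible links and determine the limits of such an extension. For the logit link, we bound the loss of identification (Theorem 1), obtain the minimax rate up to constants (Theorem 2), and attain oracle efficiency down to the sharp size threshold (Theorem 3). To our knowledge, this rate and threshold are new. Reaching them requires choosing the approximations for the two treatment conditions jointly, which doubles the exponent given by separate approximations. Theorem 4 provides standard errors, and Theorem 5 covers other links and random treatment effects. Proofs are in the Supplementary Materials.

## 2 Method

### 2.1 Semiparametric Treatment Contrast Model on the Link Scale

There are $N$ clusters and $T\ge3$ periods. The crossover times $R_i\in\{2,\dots,T\}$ are drawn uniformly from the assignments that place $N\pi_r$ clusters in sequence $r$. Let $Y_{ijk}(r)\in\{0,1\}$, $k=1,\dots,n_{ij}$, be the potential outcomes of cluster $i$ in period $j$. The sizes are nonrandom, and $n=\min_{i,j}n_{ij}$. We omit the argument $r$ when $r=R_i$.

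Each cluster has a latent risk vector $\mu_i(r)\in(0,1)^T$. Given $\mu_i(r)$, the outcomes in period $j$ are independent Bernoulli variables with mean $\mu_{ij}(r)$. Dependence across periods is unrestricted. The potential data of different clusters are independent of each other and of the assignment, and need not be identically distributed.

For a link $\ell$, put $\eta_{ij}(r)=\ell\{\mu_{ij}(r)\}$. Let $g(r)$ be a known $T\times d$ matrix with rows $g_j(r)$. The instantaneous treatment (IT) model has $g_j(r)=1(j\ge r)$, and the exposure-time model of Kenny et al. (2022) is another choice. On the link scale, the contrast model of Xia et al. reads
$$E\,\eta_i(r)=m_i+g(r)\delta,\tag{1}$$
with unrestricted trends $m_i\in\mathbb R^T$. Section 2.4 treats (1). Until then, we study the logistic model
$$\operatorname{logit}\mu_i(r)=b_i+g(r)\delta,\tag{2}$$
where $b_i\in\mathbb R^T$ has an arbitrary cluster-specific distribution. This includes any fixed trends together with any cluster and cluster-period random effects. Risks may be arbitrarily close to 0 or 1.

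Throughout, $T$, $d$ and $g$ are fixed, while sizes and distributions may change with $N$. The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities and the bounds in the assumptions. Let $\tilde m_i$ be nonrandom working trends, let $\tilde W_i(r)$ be nonrandom working inverse covariance matrices, and put $\bar g=\sum_r\pi_rg(r)$. We always assume:

**(A1)** $\pi_r\ge c$, $\ \sum_r\pi_r\{g(r)-\bar g\}^\top\{g(r)-\bar g\}\succeq cI$, $\ |\tilde m_i|\le C$, and $cI\preceq\tilde W_i(r)\preceq CI$.

Following Xia et al., define
$$\tilde L_i(r)=g(r)-\Big\{\sum_s\pi_s\tilde W_i(s)\Big\}^{-1}\sum_s\pi_s\tilde W_i(s)g(s),\qquad A_i(r)=\tilde L_i(r)^\top\tilde W_i(r),$$
so that $\sum_r\pi_rA_i(r)=0$. If the $\eta_i$ were observed, their estimator would be
$$\tilde\delta=\Big\{\sum_iA_i(R_i)g(R_i)\Big\}^{-1}\sum_iA_i(R_i)(\eta_i-\tilde m_i).\tag{3}$$
We call $\tilde\delta$ the oracle estimator. By (A1),
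$$\mathcal I:=\frac1N\sum_{i,r}\pi_rA_i(r)g(r)=\frac1N\sum_{i,r}\pi_r\tilde L_i(r)^\top\tilde W_i(r)\tilde L_i(r)\succeq cI.$$
The working models are *correct* if $\tilde m_i=E\eta_i(r)-g(r)\delta$ and $\tilde W_i(r)^{-1}=\operatorname{Var}\eta_i(r)$. In that case $\mathcal I^{-1}/N$ is the efficiency bound of Xia et al. for observed $\eta_i$. In statements about efficiency, we assume that $\mathcal I$ converges.

### 2.2 Semiparametric Theory and Estimation

For fixed $D>0$, write
$$\rho=\coth(D/8),\qquad \epsilon_n=\sqrt n\,\rho^{-2n}.$$
We first show that effects at distance of order $\epsilon_n$ can be indistinguishable, however many clusters are enrolled.

**Theorem 1.** *Consider (2) with the IT model and $n_{ij}=n$. There are $c>0$ and $C\ge1$, depending only on $D$, with the following property. Let $G_0$ be any distribution on $\mathbb R$, let $0<w\le1$, and let $|\delta'-D|\le cw\epsilon_n$. Put $B=C+2\log n$. Then there are distributions $H,H'$ on $[-B,B]$ such that the observed data have the same law in these two cases:*

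- *$\delta=D$, and the $b_{ij}$ are i.i.d. from $(1-w)G_0+wH$;*
- *$\delta=\delta'$, and the $b_{ij}$ are i.i.d. from $(1-w)G_0+wH'$.*

*For any fixed $B>0$, the same holds with $\epsilon_n$ replaced by $e^{-C'n}$, where $C'$ depends on $B$ and $D$.*

One consequence is that some restriction on dependence within cluster-periods is unavoidable, in contrast to the identity link.

**Corollary 1.** *Suppose only that clusters are independent and $\operatorname{logit}E\,Y_{ijk}(r)=m_{ij}+1(j\ge r)\delta$ for a bounded nonrandom array $(m_{ij})$. Whatever the sizes $n_{ij}$, no estimator of $\delta$ is consistent throughout this model.*

We now construct the estimator. Assume that $\delta$ lies in a fixed compact convex set $\Theta$ on which $|\{g_j(r)-g_j(s)\}\theta|\le D$ for all $j,r,s$. Thus $e^D$ bounds the odds ratios between sequences within a period.

Suppose two sequences would give a cluster-period the log odds $\beta+u/2$ and $\beta-u/2$. Under either assignment we estimate the same function of the midpoint,
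$$F_K(\beta)=2\sum_{k=0}^K\frac{\tanh^{2k+1}(\beta/2)}{2k+1},$$
which tends to $\beta$ as $K\to\infty$. Here $0\le K\le n/4$ is an integer. Under the first sequence, put $y=2\mu-1$ and $\tau=\tanh(u/4)$. Then $\tanh(\beta/2)=(y-\tau)/(1-\tau y)$, so $F_K(\beta)$ is a rational function of $y$. We replace it by a polynomial $P(y;u)$ of degree at most $n$.

For $D<\log9$, let $q=n-2K$ and $\lambda=1/\sinh^2(D/4)$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define $\gamma_k$, $p_{kl}$ and $\Gamma_l$ by
$$v\,\mathsf T_{q-1}(1+2\lambda v)=\sum_{k=1}^q\gamma_kv^k,\qquad p_{kl}=\binom{2k-l-1}{k-1}2^{l-2k},\qquad \Gamma_l=\frac{\sum_k\gamma_kp_{kl}}{\sum_k\gamma_kp_{k1}},$$
where $p_{kl}=0$ for $l>k$. Set
$$P(y;u)=\sum_{k=0}^K\frac2{2k+1}\sum_{l=1}^q\Gamma_l\binom{l+2k-1}{2k}\tau^{l-1}\Big(\frac{y-\tau}{1-\tau^2}\Big)^{l+2k}.\tag{4}$$
For $D\ge\log9$, let $P(y;u)$ instead be the degree-$n$ Taylor polynomial of $F_K(\beta)$ at $y=0$.

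Let $U_{ijl}$ be the average of $\prod_{k\in S}(2Y_{ijk}-1)$ over all sets $S$ of $l$ individuals in the cluster-period. It is conditionally unbiased for $(2\mu_{ij}-1)^l$. Replacing each $y^l$ in $P(y;u)$ by $U_{ijl}$ gives an unbiased estimator $\Phi_{ij}(u)$ of $P(2\mu_{ij}-1;u)$.

Let $\Phi_i(r,s;\theta)$ be the vector with entries $\Phi_{ij}[\{g_j(r)-g_j(s)\}\theta]$, computed from the outcomes under sequence $r$. Define
$$\psi_i(r;\theta)=\sum_s\pi_s\{A_i(r)-A_i(s)\}\Big[\Phi_i(r,s;\theta)-\frac{g(r)+g(s)}2\theta-\tilde m_i\Big],\qquad \Psi(\theta)=\frac1N\sum_i\psi_i(R_i;\theta).\tag{5}$$
The estimator $\hat\delta$ minimizes $|\Psi(\theta)|$ over $\Theta$. The *basic estimator* uses $K=0$, $\tilde W_i=I$ and $\tilde m_i=0$.

Because $A_i(r)-A_i(s)$ is antisymmetric in $(r,s)$, the bias of (5) depends on the approximation only through the discrepancy between conditions,
$$e_n=\sup_{\beta\in\mathbb R,\ |u|\le D}\big|P\{\tanh(\beta/2+u/4);u\}-P\{\tanh(\beta/2-u/4);-u\}\big|.\tag{6}$$
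At $u=D$, the best polynomial approximation to $F_0$ in either condition alone has error of order $\rho^{-n}$. The weights $\Gamma_l$ make the two errors nearly equal, so that $e_n=O(\sqrt n\,\rho^{-2n})$ when $K=0$.

The next result needs no moment assumptions. It only requires that a fixed share of the risks be moderate:

**(A2)** For a fixed $M>0$ and every $j$, $\ N^{-1}\sum_i\Pr(|b_{ij}|\le M)\ge1/2$.

**Theorem 2.** *Let $D<\log9$. Under (2) and (A2), the basic estimator satisfies, for all $N$ and $n$,*
$$E|\hat\delta-\delta|\le C(N^{-1/2}+\epsilon_n).$$
*Conversely, for every $D>0$, in the IT model with $\Theta=[-D,D]$ and $n_{ij}=n$, every estimator has worst-case expected absolute error at least $c(N^{-1/2}+\epsilon_n)$ over this class.*

In the IT model with equal sizes and $D<\log 9$, uniform root-$N$ estimation is therefore possible if and only if
$$n\ \ge\ \frac{\log N+\log\log N}{4\log\coth(D/8)}-O(1).$$

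For the limiting distribution, put
$$\hat J(\theta)=-\partial\Psi(\theta)/\partial\theta^\top,\qquad J=E\hat J(\delta),\qquad V=N\operatorname{Var}\Psi(\delta),\qquad \Sigma=J^{-1}VJ^{-\top}.$$
Let $\kappa(D)=1/(4\log\rho)$ if $D<\log9$, and $\kappa(D)=1/\{2\log\coth(D/4)\}$ otherwise.

**Theorem 3.** *Assume (2), let $N\to\infty$, and let $\delta$ stay in a compact subset of the interior of $\Theta$.*

*(a) Under the conditions of the upper bound in Theorem 2, if $\sqrt N\epsilon_n\to0$ and $V\succeq cI$, the basic estimator satisfies*
$$\Sigma^{-1/2}\sqrt N(\hat\delta-\delta)\to\mathcal N(0,I)\quad\text{in distribution}.\tag{7}$$

*(b) Let $D>0$ be arbitrary and $\sup_iE|b_i|^3\le C$. Suppose that $\liminf n/\log N>\kappa(D)$, $K\to\infty$ and $K=o(\log n)$. Then, for any working models satisfying (A1),*
$$\sqrt N(\hat\delta-\tilde\delta)\to0\quad\text{in probability},$$
*and (7) holds whenever $V\succeq cI$.*

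*(c) If the working models in (b) are correct, then (7) holds with $\Sigma=\mathcal I^{-1}+o(1)$. If the $b_i$ are also Gaussian, then $\hat\delta$ is efficient among regular estimators in (2), including estimators that observe all the $\eta_i$.*

*(d) In the IT model with $\Theta=[-D,D]$ and $n_{ij}=n$, suppose that $\limsup n/\log N<1/(4\log\rho)$. Then no estimator is root-$N$ consistent along all sequences with $\sup_iE|b_i|^3$ bounded.*

Parts (b) and (c) are the logistic counterpart of Theorem 2 of Xia et al. Part (d) shows that the constant $\kappa(D)$ cannot be reduced when $D<\log9$. To first order, efficiency requires no larger cluster-periods than root-$N$ consistency does.

### 2.3 Inference

A misspecified trend gives the summands in (5) different means in different sequences. Since sequence totals are fixed, these differences do not contribute to the variance, and we remove them. Let $\hat\psi_i=\psi_i(R_i;\hat\delta)$, let $\bar\psi_r$ be its average in sequence $r$, and set
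$$\hat V=\frac1N\sum_i(\hat\psi_i-\bar\psi_{R_i})(\hat\psi_i-\bar\psi_{R_i})^\top,\qquad \hat\Sigma=\hat J(\hat\delta)^{-1}\hat V\hat J(\hat\delta)^{-\top}.$$

**Theorem 4.** *Under the conditions of Theorem 3(a) or 3(b), $\hat\Sigma-\Sigma\to0$ in probability. If $V\succeq cI$, Wald regions based on $\hat\Sigma/N$ have asymptotically exact coverage.*

### 2.4 Handling Other Links and Random Treatment Effects

Model (1) restricts only means, so it allows random treatment effects and treatment-dependent covariances. The cancellation behind (6) is then unavailable. If risks are bounded away from 0 and 1, however, ordinary polynomial approximation suffices, at the cost of a constant in the size requirement that we do not optimize.

Suppose that $\ell\{(1+y)/2\}=\sum_{l\ge0}\ell_ly^l$ for $|y|<1$. This holds for the identity, log, logit, probit and complementary log-log links. Suppose also that $|2\mu_{ij}(r)-1|\le y_*$ for a known $y_*\in(0,1)$. Let $\check\delta$ be (3) with $\eta_{ij}$ replaced by
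$$\check\eta_{ij}=\sum_{0\le l\le n(1-y_*^2)/2}\ell_l\,U_{ijl}.$$

**Theorem 5.** *Under (1) and these conditions, there is a constant $C_*$, depending only on $y_*$, such that $n\ge C_*\log N$ implies $\sqrt N(\check\delta-\tilde\delta)\to0$ in probability. With $\psi_i(r;\theta)=A_i(r)\{\check\eta_i(r)-g(r)\theta-\tilde m_i\}$, conclusion (7) and Theorem 4 hold for $\check\delta$ whenever $V\succeq cI$. If the working models are correct, $\check\delta$ is efficient among regular estimators in (1), whatever the distributions of the latent risks.*

The logarithmic order cannot be improved for the logit link. To see this, apply the last statement of Theorem 1 with $w=1$ and with $B$ and $D$ small enough to respect the bound $y_*$.

## 3 Numerical Illustration

For $K=0$ and $D<\log9$, Section S2 proves the explicit bound
$$e_n\le8\sinh(D/2)\sqrt n\,\tanh^{2n-2}(D/8).\tag{8}$$
It holds for every baseline risk and controls the bias of the estimating equation. Table 1 evaluates it; the entries are not simulation results.

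**Table 1.** Threshold constant and bound (8), with the bound rounded upward.

| Odds ratio bound $e^D$ | $\kappa(D)$ | $n=3$ | $n=5$ | $n=10$ |
|---|---|---|---|---|
| 2 | 0.102 | $2.8\times10^{-4}$ | $2.0\times10^{-8}$ | $6.5\times10^{-19}$ |
| 4 | 0.142 | $9.1\times10^{-3}$ | $1.1\times10^{-5}$ | $3.2\times10^{-13}$ |
| 8 | 0.183 | $7.2\times10^{-2}$ | $3.9\times10^{-4}$ | $6.2\times10^{-10}$ |

Although identification fails at every finite $n$, the discrepancy is already very small with five individuals per cluster-period.

## 4 Discussion

Non-collapsibility is compatible with robustness to cluster-specific trends and with local efficiency, provided that each cluster-period contains logarithmically many conditionally independent observations. For the identity link no such requirement arises, and the theorem of Xia et al. applies as it stands.

Our bounds match for the IT model with equal sizes and odds ratios between $1/9$ and $9$. For larger odds ratios we obtain the logarithmic order of the threshold but not its constant. For other contrast models and unequal sizes we prove sufficient conditions only. The distributional results require $N\to\infty$ with $T$ fixed and nonrandom working models. The choice of $K$ and corrections for trials with few clusters remain to be studied.

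## Supplementary Materials

Let $\phi(z)=z+\sqrt{z^2-1}$ map the complement of $[-1,1]$ conformally onto the exterior of the unit disc. We use three elementary facts:

- $\mathsf T_k=(\phi^k+\phi^{-k})/2$;
- $|\phi(z)|\le1+C\sqrt s$ when $z$ is within distance $s=O(1)$ of $[-1,1]$;
- $\phi\{2\coth^2(D/4)-1\}=\rho^2$.

### S1 Proof of Theorem 1 and Corollary 1

In this section $\tau=\tanh(D/4)$ and $x=\tanh(b/2+D/4)$. For real polynomials $p_0,p_1$ of degree at most $n$, let $f=f_0+f_1$, where
$$f_0=p_0\{\tanh(b/2)\}=p_0\Big(\frac{x-\tau}{1-\tau x}\Big),\qquad f_1=p_1[\tanh\{(b+D)/2\}]=p_1\Big(\frac{x+\tau}{1+\tau x}\Big).$$
As functions of $x$, their only possible poles are $1/\tau$ and $-1/\tau$, respectively. Hence $f$ is constant only if both polynomials are constant. Write $\operatorname{osc}f$ for $\sup f-\inf f$ over $b\in\mathbb R$, and $\operatorname{osc}_Bf$ for the same quantity over $|b|\le B$.

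**Lemma S1.** *We have $\sup_b|df_1/db|\le C\epsilon_n^{-1}\operatorname{osc}f$. Moreover, $\operatorname{osc}f\le2\operatorname{osc}_Bf$ for $B=C+2\log n$, and $\operatorname{osc}f\le C_B^n\operatorname{osc}_Bf$ for each fixed $B>0$.*

*Proof.* After subtracting a constant and rescaling, assume that $\operatorname{osc}f=1$ and $|f|\le1$ for $x\in[-1,1]$. Put
$$\omega(z)=2\,\frac{1-z^2}{1-\tau^2z^2}-1.$$
Then $\omega(z)\in[-1,1]$ exactly when $z\in[-1,1]$, and $\omega$ has simple poles at $\pm1/\tau$. Thus $f/\phi(\omega)^n$ is holomorphic on the Riemann sphere outside $[-1,1]$. The maximum principle gives the Bernstein–Walsh bound
$$|f(z)|\le|\phi\{\omega(z)\}|^n.\tag{S1}$$

Let $\mathcal C$ be the boundary of $\{\operatorname{Re}z>0\}\cup\{\operatorname{dist}(z,[-1,0])<a\}$. Choose $a>0$, depending only on $D$, so that $1+a<1/\tau$ and $|\phi(\omega)|\le\rho$ on the part of $\mathcal C$ off the imaginary axis. The function $f_1$ is bounded and holomorphic to the right of $\mathcal C$, and $f_0$ is bounded and holomorphic to its left. For $x\in[-1,1]$, Cauchy's formula therefore gives
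$$\Big|\frac{df_1}{dx}\Big|=\frac1{2\pi}\Big|\int_{\mathcal C}\frac{f(z)}{(z-x)^2}\,dz\Big|.$$

The part off the imaginary axis contributes at most $C\rho^n$. On the rest, write $z=\mathrm i/t$ with $|t|\le1/a$. Then $|dz|/|z-x|^2\le|dt|$ and
$$1<\omega(\mathrm i/t)=2\,\frac{1+t^2}{\tau^2+t^2}-1\le2\tau^{-2}-1-ct^2.$$
Hence $\phi(\omega)\le\rho^2e^{-ct^2}$, and this part contributes at most $C\rho^{2n}/\sqrt n$. Since $|dx/db|\le1/2$, the first assertion follows.

By (S1), $|f|\le C$ within distance $c/n^2$ of $[-1,1]$, so $|df/dx|\le Cn^2$ on $[-1,1]$. The values $|b|>B$ correspond to two end intervals of length at most $Ce^{-B}$. This proves the second assertion.

For the third, let $x_0$ correspond to $b=0$. The polynomial $(1-\tau^2x^2)^n\{f(x)-f(x_0)\}$ has degree at most $2n$ and is bounded by $\operatorname{osc}_Bf$ on a fixed subinterval. By Chebyshev's growth bound, it is at most $C_B^n\operatorname{osc}_Bf$ in absolute value on $[-1,1]$. Divide by $(1-\tau^2)^n$. ∎

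*Proof of Theorem 1.* Let $\mathbf v_\theta(b)\in\mathbb R^{2n}$ list the first $n$ powers of $\tanh(b/2)$ and of $\tanh\{(b+\theta)/2\}$. Define the convex set
$$\mathcal K_\theta=\Big\{\int\mathbf v_\theta\,d\{(1-w)G_0+wH\}:\ H\text{ a distribution on }[-B,B]\Big\}.$$
A common point of $\mathcal K_D$ and $\mathcal K_{\delta'}$ matches the first $n$ moments of the risk under both control and treatment. It therefore matches the law of the outcomes in each cluster-period and, by independence, the law of all the data.

Suppose the two sets are disjoint. A separating hyperplane gives polynomials $p_0,p_1$, without constant terms and not both zero, such that
$$(1-w)\int f\,dG_0+w\max_{|b|\le B}f\ \le\ (1-w)\int f^*dG_0+w\min_{|b|\le B}f^*.$$
Here $f^*$ is $f$, as a function of $b$, with $D$ replaced by $\delta'$. Hence, by Lemma S1,
$$w\operatorname{osc}_Bf\le\sup_b|f^*-f|\le C|\delta'-D|\,\epsilon_n^{-1}\operatorname{osc}f.$$
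Since $\operatorname{osc}f>0$, this contradicts the second assertion of Lemma S1 when $c$ is small. For fixed $B$, use the third assertion. ∎

*Proof of Corollary 1.* Let all outcomes in a cluster-period be copies of one Bernoulli variable, independently across periods. Apply Theorem 1 with $n=1$, $w=1$ and $\delta'\ne D$, and draw the array $(m_{ij})$ i.i.d. from $H$ or from $H'$. By dominated convergence, an estimator that is consistent for every bounded array would converge in probability to both $D$ and $\delta'$ under the same law. ∎

### S2 Properties of the Polynomial

Let $\hat\eta_{ij}\in[-\infty,\infty]$ be the logit of the observed proportion in the cluster-period.

**Lemma S2.** *(i) For every outcome configuration, $|u|\le D$ and $s=0,1,2$,*
$$\big|\partial_u^s\{\Phi_{ij}(u)-F_K(\hat\eta_{ij}-u/2)\}\big|\le C^{K+1}/n.$$
*(ii) If $D<\log9$, then $e_n\le C(Cn)^{4K}\epsilon_n$, and (8) holds for $K=0$. If $D\ge\log9$, then $e_n\le C^{K+1}\vartheta^n$ for each fixed $\vartheta\in(\tanh(D/4),1)$.*

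*Proof.* In Steps 1–3, $D<\log9$, which is equivalent to $\tanh(D/4)<1/2$.

*Step 1: the weights.* The polynomial $\mathsf T_{q-1}(1+2\lambda v)$ has a positive leading coefficient and only negative zeros, so every $\gamma_k>0$. The usual bound on central binomial coefficients gives $p_{k1}\ge1/(4\sqrt k)$. Since $\phi(1+2\lambda)=\rho^2$,
$$\Omega:=\sum_k\gamma_kp_{k1}\ge\frac{\mathsf T_{q-1}(1+2\lambda)}{4\sqrt q}\ge\frac{\rho^{2q-2}}{8\sqrt q}.\tag{S2}$$
Let $w_k=\gamma_kp_{k1}/\Omega$; these weights sum to one. Setting $v=1/2$ in the definition of $\gamma_k$ gives $\sum_k\gamma_k2^{-k}\le\phi(1+\lambda)^{q-1}$. Therefore
$$\sum_{k\le cq}w_k\le8\sqrt q\,2^{cq}\{\phi(1+\lambda)/\rho^2\}^{q-1}.$$
For small $c$ this decays exponentially in $q$, so $\sum_kw_k/k\le C/q$.

For $1\le l<k$,
$$\frac{p_{k,l+1}}{p_{kl}}=1-\frac{l-1}{2k-l-1}\in\Big[1-\frac{l-1}k,\ 1\Big].$$
Hence $0\le1-p_{kl}/p_{k1}\le l^2/k$, and this also holds for $l>k$. Averaging with the weights $w_k$ gives
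$$0\le\Gamma_l\le1,\qquad1-\Gamma_l\le Cl^2/q\qquad(l\ge1),\tag{S3}$$
where $\Gamma_l=0$ for $l>q$.

*Step 2: proof of (i).* Put $Z(y)=(y-\tau)/(1-\tau^2)$ and $z_*=\max|Z(\pm1)|$. For real $u$, $z_*=1/(1-|\tau|)$. Thus, for $u$ in a fixed complex neighborhood of $[-D,D]$, we have $z_*\le3$ and $|\tau|z_*\le\alpha$ for some $\alpha<1$.

Let $\bar y$ be the average of the $2Y_{ijk}-1$, and let $\bar Z=Z(\bar y)$. The unbiased estimator of $Z^l$ averages products of $l$ values $Z(2Y_{ijk}-1)$ over distinct indices. The power $\bar Z^l$ averages the same products over all indices. A repeated index occurs with probability at most $l^2/(2n)$, so the two averages differ by at most $l^2z_*^l/n$.

The negative binomial series gives
$$\sum_{l\ge1}\binom{l+2k-1}{2k}\tau^{l-1}\bar Z^{l+2k}=\Big(\frac{\bar Z}{1-\tau\bar Z}\Big)^{2k+1}=\Big(\frac{\bar y-\tau}{1-\tau\bar y}\Big)^{2k+1}.$$
Together with (S3) and $q\ge n/2$, this yields
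$$|\Phi_{ij}(u)-F_K(\hat\eta_{ij}-u/2)|\le\frac Cn\sum_{k=0}^K3^{2k+1}\sum_{l\ge1}\binom{l+2k-1}{2k}(l+2k)^2\alpha^{l-1}\le\frac{C^{K+1}}n.$$
Both functions are holomorphic in $u$, so Cauchy's estimates bound the derivatives.

*Step 3: proof of (ii).* The discrepancy is zero at $u=0$, so let $\tau\ne0$. Put $x=\tanh(\beta/2)$. At $y=\tanh(\beta/2+u/4)$ we have $Z=x/(1+\tau x)$. Define
$$Q_k(x,\tau)=\sum_{l=1}^q\Gamma_l\binom{l+k-1}k\tau^{l-1}Z^{l+k},\qquad \Delta_k(x)=Q_k(x,\tau)-Q_k(x,-\tau).$$
The difference in (6) equals $\sum_{k=0}^K2\Delta_{2k}(x)/(2k+1)$.

Let $a=\tau x/(1+\tau x)$, $\bar a=-\tau x/(1-\tau x)$ and $v=a\bar a=-\tau^2x^2/(1-\tau^2x^2)$. Then $a\bar a=(a+\bar a)/2$, so
$$a^i\bar a^j=\tfrac12(a^{i-1}\bar a^j+a^i\bar a^{j-1})\qquad(i,j\ge1).$$
Iterate from $(k,k)$ until one exponent vanishes. There are $\binom{2k-l-1}{k-1}$ paths that stop at $(l,0)$, each with $2k-l$ steps. Hence $v^k=\sum_lp_{kl}(a^l+\bar a^l)$, and
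$$\Delta_0(x)=\frac1\tau\sum_l\Gamma_l(a^l+\bar a^l)=\frac{v\,\mathsf T_{q-1}(1+2\lambda v)}{\tau\,\Omega}.\tag{S4}$$
For $x\in[-1,1]$ and $|u|\le D$, we have $v\in[-1/\lambda,0]$. The Chebyshev factor is then at most one in absolute value, and $2|v/\tau|\le\sinh(D/2)$. With (S2), this proves (8).

Replacing $x$ by $x/(1-tx)$ replaces $Z$ by $Z/(1-tZ)$. Thus $\Delta_k(x)$ is the coefficient of $t^k$ in $\Delta_0\{x/(1-tx)\}$. For complex $|t|\le c/q^2$, the argument of $\mathsf T_{q-1}$ in (S4) stays within $C/q^2$ of $[-1,1]$. There $|\mathsf T_{q-1}|\le C$, and also $|v/\tau|\le C$. Cauchy's estimate gives $|\Delta_k(x)|\le C(Cq^2)^k/\Omega$. Summing over $k=0,2,\dots,2K$ and using (S2) proves the bound on $e_n$.

*Step 4: the case $D\ge\log9$.* For $|y|\le1/\vartheta$ and $u$ in a small complex neighborhood of $[-D,D]$, the function $(y-\tau)/(1-\tau y)$ is holomorphic and bounded. The $l$th Taylor coefficient of $F_K(\beta)$ in $y$ is therefore at most $C^{K+1}\vartheta^l$ in modulus. Both terms in (6) are within $C^{K+1}\vartheta^n$ of $F_K(\beta)$, which gives (ii). Part (i) follows as in Step 2 from $|U_{ijl}-\bar y^l|\le l^2/n$. ∎

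### S3 Randomization Sums

Let $\xi_i(r)$ be real random variables, independent across $i$ and independent of the assignment. Put $\nu_{ir}=E\xi_i(r)$, and let dots denote averages over $i$ (uniform) or over $r$ (weights $\pi_r$). Conditioning on the assignment and applying the variance formula of Hoeffding (1951) gives
$$\operatorname{Var}\sum_i\xi_i(R_i)=\sum_{i,r}\pi_r\operatorname{Var}\xi_i(r)+\frac N{N-1}\sum_{i,r}\pi_r(\nu_{ir}-\nu_{i\cdot}-\nu_{\cdot r}+\nu_{\cdot\cdot})^2\le2\sum_{i,r}\pi_rE\xi_i(r)^2.\tag{S5}$$
By truncation, (S5) yields a weak law of large numbers whenever the moments of order $3/2$ are uniformly bounded.

We also use the following theorem of Chen and Fang (2015). Let $X_{ik}$, $1\le i,k\le N$, be independent, with means whose row and column sums vanish, and let $\sigma$ be an independent uniform permutation. If $\sum_iX_{i\sigma(i)}$ has variance one, its Kolmogorov distance from $\mathcal N(0,1)$ is at most $451N^{-1}\sum_{i,k}E|X_{ik}|^3$.

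Fill $N\pi_r$ columns with independent copies of $\xi_i(r)-\nu_{i\cdot}-\nu_{\cdot r}+\nu_{\cdot\cdot}$. It follows that $\sum_i\xi_i(R_i)$ is asymptotically normal when third moments are bounded and its variance is at least $cN$. The Cramér–Wold device extends this to vectors.

### S4 Proof of Theorems 2 and 3

We begin with the mean and the derivative of $\Psi$. Interchanging $r$ and $s$ in (5) gives
$$\sum_r\pi_rE\psi_i(r;\delta)=\frac12\sum_{r,s}\pi_r\pi_s\{A_i(r)-A_i(s)\}\,E\{\Phi_i(r,s;\delta)-\Phi_i(s,r;\delta)\}.$$
Given $b_i$, the $j$th entry of the last expectation is the difference in (6), with $\beta=b_{ij}+\{g_j(r)+g_j(s)\}\delta/2$ and $u=\{g_j(r)-g_j(s)\}\delta$. Hence
$$\Big|\sum_r\pi_rE\psi_i(r;\delta)\Big|\le Ce_n\quad\text{for every }i.\tag{S6}$$

Direct differentiation gives $F_K'(\beta)=1-\tanh^{2K+2}(\beta/2)$ and $|F_K''|\le1$. Let $\Lambda_{is}(\theta)$ be diagonal with entries $F_K'[\hat\eta_{ij}-\{g_j(R_i)-g_j(s)\}\theta/2]$. By Lemma S2(i), uniformly over $\Theta$ and the data,
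$$\hat J(\theta)=\frac1{2N}\sum_{i,s}\pi_s\{A_i(R_i)-A_i(s)\}\big[\Lambda_{is}(\theta)\{g(R_i)-g(s)\}+g(R_i)+g(s)\big]+O(C^{K+1}/n).\tag{S7}$$
If $K=0$ or $K=o(\log n)$, the same lemma shows that $\psi_i$ and $\hat J$ are uniformly Lipschitz in $\theta$.

Let $\mathcal E$ be the event that $z^\top\hat J(\theta)z\ge c|z|^2$ for all $z\in\mathbb R^d$ and $\theta\in\Theta$. On $\mathcal E$, integration along the segment from $\delta$ to $\hat\delta$ gives
$$c|\hat\delta-\delta|\le|\Psi(\hat\delta)-\Psi(\delta)|\le2|\Psi(\delta)|.\tag{S8}$$

*Upper bound in Theorem 2.* Since $\Theta$ is bounded, we may assume that $n$ exceeds a large constant. For the basic estimator, $A_i(r)-A_i(s)=\{g(r)-g(s)\}^\top$. The terms of (S7) containing $g(R_i)+g(s)$ sum to zero by antisymmetry, and the terms containing $\Lambda_{is}$ are positive semidefinite.

Let $M'=M+1+\max_{j,r}\sup_\Theta|g_j(r)\theta|$. When $|b_{ij}|\le M$, Chebyshev's inequality shows that $|\hat\eta_{ij}(r)|\le M'$ with conditional probability at least $1/2$. By (A2) and (S5), outside an event of probability $C/N$,
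$$\#\{i:R_i=r,\ |\hat\eta_{ij}|\le M'\}\ge N\pi_r/8\quad\text{for all }j,r.$$
For these clusters, the $j$th entry of $\Lambda_{is}(\theta)$ is at least $c$. The main term of (S7) therefore dominates $c\sum_{r,s}\pi_r\pi_s\{g(r)-g(s)\}^\top\{g(r)-g(s)\}$. By (A1), $\Pr(\mathcal E^c)\le C/N$.

The $\psi_i$ are bounded, so (S5), (S6) and Lemma S2(ii) give $E|\Psi(\delta)|\le C(N^{-1/2}+\epsilon_n)$. Now apply (S8).

*Lower bound in Theorem 2.* Apply Theorem 1 with $G_0$ the point mass at zero and $w=1/2$. It gives two indistinguishable distributions satisfying (A2), with parameters in $\Theta$ at distance $c\epsilon_n$.

Next take $b_{ij}$ i.i.d. $\mathcal N(0,M^2)$ and conditionally independent outcomes, and compare $\delta=0$ with $\delta=c/\sqrt N$. Even if the $\eta_i$ are observed, the Kullback–Leibler divergence is at most $Tc^2/(2M^2)$. Le Cam's two-point bound gives worst-case error at least $c'N^{-1/2}$. The larger of the two bounds proves the claim. ∎

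*Theorem 3(a).* By (S8), $\hat\delta-\delta=O_p(N^{-1/2})$. With probability tending to one, $\hat\delta$ is thus an interior minimizer of $|\Psi|^2$ with nonsingular Jacobian, so $\Psi(\hat\delta)=0$. By (S5), $\hat J(\delta)=J+o_p(1)$, and $J^{-1}$ is bounded because $\Pr(\mathcal E)\to1$. Since $\hat J$ is Lipschitz,
$$\sqrt N(\hat\delta-\delta)=J^{-1}\sqrt N\Psi(\delta)+o_p(1).\tag{S9}$$
The mean of $\sqrt N\Psi(\delta)$ tends to zero by (S6), and Section S3 gives (7).

*Theorem 3(b).* The conditions imply $C^{K+1}/n\to0$ and $(Cn)^{4K}=e^{o(n)}$. Lemma S2(ii) then gives $\sqrt Ne_n\to0$, where for $D\ge\log9$ we take $\vartheta$ close to $\tanh(D/4)$.

As a function of $\bar y$, $F_K(\hat\eta_{ij}-u/2)$ has Lipschitz constant at most $C(K+1)$. The conditional variance of $\bar y$ is at most $1/n$. Also $|F_K(\beta)-\beta|\le|\beta|\tanh^{2K+2}(|\beta|/2)$. Lemma S2(i) and the third-moment bound therefore give, under every sequence,
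$$\sup_{i,j,\,|u|\le D}E\{\Phi_{ij}(u)-(\eta_{ij}-u/2)\}^2\to0.$$
Replacing $\Phi_{ij}(u)$ by $\eta_{ij}-u/2$ turns $\psi_i(r;\delta)$ into $\xi_i(r):=A_i(r)(b_i-\tilde m_i)$. Hence
$$\sup_{i,r}E|\psi_i(r;\delta)-\xi_i(r)|^2\to0.\tag{S10}$$
Since $\sum_r\pi_rE\xi_i(r)=0$, equations (S5), (S6) and (S10) show that
$$\sqrt N\Psi(\delta)-N^{-1/2}\sum_i\xi_i(R_i)\to0\quad\text{in mean square}.\tag{S11}$$

Next, $\sup_\theta\|\Lambda_{is}(\theta)-I\|\le\max_j\tanh^{2K+2}(|\hat\eta_{ij}|/2+D/4)$. The expectation of the right side tends to zero uniformly in $i$, because the $b_i$ are uniformly tight and $n,K\to\infty$. Substituting $\Lambda_{is}=I$ in (S7) and using (S5), we obtain, uniformly in $\theta$,
$$\hat J(\theta)=N^{-1}\sum_iA_i(R_i)g(R_i)+o_p(1)=\mathcal I+o_p(1).$$
Thus $\Pr(\mathcal E)\to1$, and $J=\mathcal I+o(1)$ because $\hat J$ is bounded. Equation (S9) follows as before. Finally, (3) gives
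$$\sqrt N(\tilde\delta-\delta)=\mathcal I^{-1}N^{-1/2}\sum_i\xi_i(R_i)+o_p(1).$$
With (S11), this proves the equivalence of $\hat\delta$ and $\tilde\delta$. Section S3 gives (7).

*Theorem 3(c).* Under correct working models, $E\xi_i(r)=0$ and $N^{-1}\operatorname{Var}\sum_i\xi_i(R_i)=\mathcal I$. Hence $V=\mathcal I+o(1)$ and $\Sigma=\mathcal I^{-1}+o(1)$.

Now let the $b_i$ be Gaussian. Change $\delta$ to $\delta+h/\sqrt N$ and shift each $b_i$ by $-\bar gh/\sqrt N$, keeping the conditional law of the outcomes given $\eta_i$ fixed. This stays within (2). It shifts $\eta_i(r)$ by $\tilde L_i(r)h/\sqrt N$, because $\tilde W_i$ does not depend on $r$. The log likelihood ratio of the assignment, latent log odds and outcomes is
$$N^{-1/2}h^\top\sum_i\xi_i(R_i)-\tfrac12h^\top\mathcal Ih+o_p(1).\tag{S12}$$
So this family is locally asymptotically normal with information $\lim\mathcal I$. For such a family, the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that the limit law of any regular estimator is $\mathcal N(0,\lim\mathcal I^{-1})$ convolved with another distribution. Part (b) applies along the local alternatives, so $\hat\delta$ is regular and attains the bound.

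*Theorem 3(d).* Choose $D'<D$ so close to $D$ that $\tanh^{2n}(D'/8)\ge N^{-1/2+c}$ for large $N$. Apply Theorem 1 at $D'$ with $G_0=\mathcal N(0,1)$ and $w=B^{-3}$. Both mixtures have bounded third moments. They are indistinguishable, while their parameters can be chosen in $[0,D']$ at distance at least $cB^{-3}N^{-1/2+c}$. Since $B=O(\log\log N)$, this distance is of larger order than $N^{-1/2}$. ∎

### S5 Proof of Theorem 4

In case (a), put $\xi_i(r)=\psi_i(r;\delta)$. In case (b), use the $\xi_i(r)$ of (S10). In both cases third moments are bounded and $\max_i|\nu_{i\cdot}|\to0$. By (S5), and (S11) in case (b),
$$V=\sum_r\pi_r\Big\{\frac1N\sum_iE\,\xi_i(r)\xi_i(r)^\top-\nu_{\cdot r}\nu_{\cdot r}^\top\Big\}+o(1).$$
The Lipschitz property, consistency of $\hat\delta$ and (S10) give $N^{-1}\sum_i|\hat\psi_i-\xi_i(R_i)|^2=o_p(1)$. We may therefore replace $\hat\psi_i$ by $\xi_i(R_i)$ in $\hat V$. The weak law of Section S3, applied to first and second moments within each sequence, gives $\hat V-V=o_p(1)$. Section S4 shows that $\hat J(\hat\delta)-J=o_p(1)$ with $J^{-1}$ bounded. Thus $\hat\Sigma-\Sigma=o_p(1)$, and coverage follows from (7). ∎

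### S6 Proof of Theorem 5

Put $\alpha^2=(1+y_*^2)/2<1$ and $q=\lfloor n(1-y_*^2)/2\rfloor$. Since the series for $\ell$ converges for $|y|<1$, we have $|\ell_l|\le C\alpha^{-l/2}$. Given $y=2\mu_{ij}-1$, the bias of $\check\eta_{ij}$ is at most $\sum_{l>q}|\ell_l|y_*^l\le C\alpha^{q/2}$.

Let $O$ be the size of the overlap of two independent uniform $l$-subsets of the $n_{ij}$ individuals. Conditionally on $y$, $EU_{ijl}^2=E\,y^{2(l-O)}$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence $EU_{ijl}^2\le(y^2+l/n)^l$, and for $1\le l\le q$,
$$\operatorname{Var}(U_{ijl}\mid y)\le(y^2+l/n)^l-y^{2l}\le l^2\alpha^{2l-2}/n.$$
Minkowski's inequality gives $\operatorname{Var}(\check\eta_{ij}\mid y)\le C/n$.

By (S5), $N^{-1/2}\sum_iA_i(R_i)(\check\eta_i-\eta_i)$ has mean $O(\sqrt N\alpha^{q/2})$ and variance $O(1/n)$. Both tend to zero when $C_*$ is large enough, which proves the equivalence with $\tilde\delta$. The variables $\xi_i(r)=A_i(r)\{\eta_i(r)-g(r)\delta-\tilde m_i\}$ are bounded and satisfy $\sum_r\pi_rE\xi_i(r)=0$ by (1). Equations (S10) and (S11) hold for them, so Sections S3 and S5 give normality and consistency of the variance estimator.

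Under correct working models, multiply the law of cluster $i$ under sequence $r$ by the density $1+N^{-1/2}h^\top\xi_i(r)$, which is positive for large $N$. This preserves the range of the risks and the conditional law of the outcomes. It shifts $E\eta_i(r)$ by $\tilde L_i(r)h/\sqrt N$, so (1) holds with parameter $\delta+h/\sqrt N$. A Taylor expansion and the weak law give (S12). Efficiency follows as in Theorem 3(c). ∎
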